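# The Optimal Sample Complexity Gain of Invariances in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance under a group makes probability distributions easier to compare, and known rates quantify this for a fixed group as the sample size grows. We determine how much any group can help when the dimension is large. Let a compact Lie group act isometrically on a unit sphere of arbitrary dimension, with a quotient of dimension $d\ge2$. We prove that estimating the 1-Wasserstein distance between invariant distributions to accuracy $\varepsilon$ requires at least $\binom{d+\lceil1/\varepsilon\rceil}{d}^{c}$ samples. For the permutation group, $\binom{d+\lceil1/\varepsilon\rceil}{d}^{C}$ samples suffice. Here $c,C>0$ are absolute constants, and the same bounds hold for estimating the distribution itself. At fixed accuracy, invariance can therefore reduce the sample complexity from exponential in $d$ to $d^{\Theta(1/\varepsilon)}$, and no group, finite or continuous, does better. The main step is a lower bound on the metric entropy of every orbit space, sharp up to an absolute factor at all small scales.

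## 1 Introduction

Sets, spectra, graphs and point clouds are usually stored as vectors that are defined only up to a group of transformations. Training or evaluating a generative model for such data means comparing invariant distributions, often in the 1-Wasserstein distance $W_1$. Without invariances, this takes a number of samples exponential in the dimension. A main reason for building symmetry into a model is the hope of escaping that cost.

Tahmasebi and Jegelka (2024) quantified the benefit for a Lie group $G$ acting on a compact manifold $\mathcal M$. They obtained the rate

$$\mathbb E[W_1(\mu,\tilde\mu)]\lesssim\Big(\frac{\operatorname{vol}(\mathcal M/G)}{n}\Big)^{1/d},\qquad d=\dim(\mathcal M/G)\ge 3. \tag{1}$$

This describes a fixed action as $n\to\infty$. When $d$ is large, $n^{-1/d}$ stays close to one until $n$ is exponential in $d$, and the hidden constant decides everything. So (1) leaves the motivating question open: *can invariance remove the curse of dimensionality, and what is the most that any group can achieve?*

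We answer this question for all orthogonal actions on unit-norm data. Among actions with a $d$-dimensional quotient, the smallest possible sample complexity is

$$\binom{d+\lceil 1/\varepsilon\rceil}{d}^{\Theta(1)},$$

and permuting coordinates attains it. The constants depend on neither the group, the ambient dimension, $d$ nor $\varepsilon$.

**Table 1.** Sample complexity at accuracy $\varepsilon\le\varepsilon_0$, for a quotient of dimension $d$.

| Accuracy | No invariance | Best group (Theorems 1 and 2) |
|---|---|---|
| $\varepsilon\ge d^{-0.99}$ | $(1/\varepsilon)^{\Theta(d)}$ | $d^{\Theta(1/\varepsilon)}$ |
| $\varepsilon\ge 1/d$ | $(1/\varepsilon)^{\Theta(d)}$ | $(1+d\varepsilon)^{\Theta(1/\varepsilon)}$ |
| $\varepsilon\le 1/d$ | $(1/\varepsilon)^{\Theta(d)}$ | $(1+1/(d\varepsilon))^{\Theta(d)}$ |

The contributions are as follows.

- We prove a sample complexity lower bound valid for every compact group (Theorem 1).
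- We show that permutation invariance attains it (Theorem 2). This gives the best possible convergence rate, up to an absolute factor, for all $n\le e^d$ (Corollary 1).
- We prove that every $d$-dimensional quotient of a sphere has at least a constant fraction of the metric entropy of the quotient by permutations (Theorem 3).

## 2 Related Work

Chen et al. (2023) bounded the error of divergence estimation under finite symmetry groups. Tahmasebi and Jegelka (2024) treated Lie groups acting on manifolds, and Chen et al. (2024) treated unbounded domains. Bietti et al. (2021) and Mei et al. (2021) computed gains for invariant kernel methods on spheres. Covering numbers of quotients also appear in recent approximation and generalization bounds (Siegel et al., 2026; Sverdlov et al., 2026). These works analyze a given action. To our knowledge, the optimum over all actions has not been determined before.

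The passage between metric entropy and Wasserstein estimation is standard. Our upper bound uses the partition argument going back to Dudley (1969). Our lower bound uses a birthday argument; see Do Ba et al. (2011) and Niles-Weed and Rigollet (2022) for related reductions. Entropy bounds for monotone sequences are familiar from shape-constrained estimation (van der Vaart and Wellner, 1996; Flammarion et al., 2019), and Theorem 2 is an application of those techniques.

The closest results to Theorem 3 are geometric. Gorodski, Lange, Lytchak and Mendes (2023) proved that every nontrivial quotient of a sphere of dimension at least two has diameter bounded below by an absolute constant. This supplies two well-separated orbits. Green (2020) proved that orbits of finite groups have width $O(1/\sqrt{\log d})$, and the measure form of his theorem supplies about $\log d$ well-separated orbits. Sah, Sawhney and Zhao (2023) extended his result to cylindrical widths. Theorem 3 supplies $d^{c/\varepsilon}$ orbits at separation $\varepsilon\ge d^{-0.99}$, and covers all smaller scales and all compact groups.

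We borrow the reduction to primitive groups and their analysis through normal subgroups from Collins (2008), Green (2020) and Gorodski et al. (2023). The last two papers also use sorted norms as invariants, and the last uses singular values. The new ingredients are a trade-off between these invariants and volume, and an estimate for representations that share a simple factor.

## 3 Preliminaries

Let $V$ be a finite-dimensional Euclidean space with unit sphere $\mathbb S$, and let $G\le O(V)$ be closed. The distance between orbits is

$$\operatorname{dist}_G(x,y)=\min_{g\in G}|gx-y|.$$

Write $d=\dim(\mathbb S/G)$, so that $\dim(V/G)=d+1$. For a finite group $d=\dim V-1$, but in general $\dim V$ can be arbitrarily larger than $d$. Let $\operatorname{Pack}(G,\varepsilon)$ be the largest number of orbits in $\mathbb S$ at pairwise distance at least $\varepsilon$.

We define $W_1$ using the Euclidean distance on $\mathbb S$. Using the geodesic distance instead changes only constants in the proofs.

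**Definition 1.** The minimax risks for estimating a divergence and a distribution are

$$\inf_{\widehat W}\sup_{\mu,\nu}\mathbb E\big|\widehat W-W_1(\mu,\nu)\big|\qquad\text{and}\qquad\inf_{\tilde\mu}\sup_\mu\mathbb E[W_1(\tilde\mu,\mu)].$$

The suprema are over $G$-invariant Borel probability measures on $\mathbb S$. The estimators know $G$ and receive $n$ i.i.d. samples from each measure. We write $R_n(G)$ for either risk, and $n(G,\varepsilon)$ for the least $n\ge1$ with $R_n(G)\le\varepsilon$. Every result below holds for both.

Throughout, $c$, $C$ and $\varepsilon_0$ are positive absolute constants, and $c,C$ may change from line to line. The symbol $\asymp$ means equality up to such constants.

## 4 Main Results

We first state the lower bound for all groups, then the matching upper bound, and finally the geometric theorem behind the lower bound.

### 4.1 A Limit on the Gain of Every Group

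**Theorem 1 (Lower bound for all invariances).** *For every closed $G\le O(V)$ with $d\ge2$, and every $\varepsilon\le\varepsilon_0$,*

$$n(G,\varepsilon)\ \ge\ \binom{d+\lceil1/\varepsilon\rceil}{d}^{c}.$$

In particular, no family of actions with $d\to\infty$ has sample complexity polynomial in both $d$ and $1/\varepsilon$.

**Remark 1.** The multiplicative gain in (1) must saturate. Rotations of one coordinate plane by multiples of $2\pi/j$ make the volume of the quotient tend to zero as $j\to\infty$. By Theorem 1, the risk at a fixed $n$ stays bounded away from zero. Thus (1) cannot hold for all $n$ with a constant independent of $G$.

**Proof sketch for Theorem 1.** Take $P$ separated orbits. With far fewer than $\sqrt P$ samples, a mixture over all of them cannot be distinguished from a mixture over a random half. Theorem 3 supplies the orbits. See Appendix B.

### 4.2 Permutations Attain the Limit

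**Theorem 2 (Upper bound for permutation invariance).** *Let the symmetric group $S_{d+1}$ permute the coordinates of $\mathbb R^{d+1}$, with $d\ge2$. For every $\varepsilon\le\varepsilon_0$,*

$$n(S_{d+1},\varepsilon)\ \le\ \binom{d+\lceil1/\varepsilon\rceil}{d}^{C}.$$

*The bound is attained by averaging the empirical measures over the group.*

**Corollary 1 (Best convergence rate under invariances).** *For $d\ge2$ and $2\le n\le e^d$,*

$$\inf_{(V,G):\ \dim(\mathbb S/G)=d}R_n(G)\ \asymp\ R_n(S_{d+1})\ \asymp\ \min\Big\{1,\ \frac{\log(1+d/\log n)}{\log n}\Big\}.$$

For $d\le n\le\exp(d^{0.99})$, this rate is of order $\log d/\log n$.

**Example 1.** Let $O(m)$ act by conjugation on symmetric $m\times m$ matrices. By the Hoffman–Wielandt inequality, the quotient is isometric to $\mathbb R^m/S_m$, so spectral data attain the optimal gain. In contrast, let $S_m$ relabel the vertices of weighted graphs, so that $d=\binom m2-1$. Comparing volumes gives $\operatorname{Pack}(G,\varepsilon)\ge(c/\varepsilon)^d/m!$. Since $m!\le e^{Cd}$, Lemma 1 below shows that the sample complexity remains exponential in $d$.

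**Proof sketch for Theorem 2.** Each orbit contains a sorted vector. On each dyadic range of indices, a sorted vector is a bounded monotone function, and such functions have entropy $O(1/\varepsilon)$. About $\log(d\varepsilon)$ ranges contribute this amount. See Appendix C.

### 4.3 Metric Entropy of Quotient Spaces

**Theorem 3 (Entropy of every orbit space).** *For every closed $G\le O(V)$ with $d\ge2$, and every $\varepsilon\le\varepsilon_0$,*

$$\log\operatorname{Pack}(G,\varepsilon)\ \ge\ c\,\log\binom{d+\lceil1/\varepsilon\rceil}{d}.$$

The proof of Theorem 2 gives the reverse inequality, with a larger constant, for $S_{d+1}$.

**Proof sketch for Theorem 3.** Let $a$ be the largest dimension of a cone of sorted vectors that fits into $V/G$ without contraction. This cone gives entropy of order $\log\binom{a+\lceil1/\varepsilon\rceil}{a}$, which suffices when $a$ is comparable to $d$. Otherwise we prove that the unit ball of $V/G$ has entropy at least

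$$cd\,\log\frac{c\min\{1,d/a^2\}}{\varepsilon}.$$

At every scale, one of these two bounds is large enough.

For the second bound, we start with the semisimple part of $G$. The dimension of its quotient comes from individual irreducible summands and from the relative positions of summands that share a simple factor. Both sources produce entropy. We then pay for the center and the components of $G$, at a cost controlled by $a$. That step uses the classification of finite simple groups. See Appendix D.

## 5 Conclusion

We determined the smallest sample complexity that an orthogonal symmetry can give for Wasserstein estimation on spheres, up to an absolute constant in the exponent. Permutations make the complexity polynomial in the dimension at fixed accuracy, and no other group with a quotient of the same dimension improves on them by more than a fixed power. We have not determined the best constant in the exponent. Smooth density classes and other ambient manifolds also remain to be treated.

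## Appendix A. Preliminaries for Proofs

Modules are real and Euclidean, and direct sums are orthogonal. A module is *isotypic* if it is a sum of isomorphic irreducible modules. For a $G$-module $U$, let $P_G(U,\varepsilon)$ be the largest size of a subset of its unit *ball* with pairwise orbit distances at least $\varepsilon$. Nets of groups are taken in operator norm. For a real linear map, $\|\cdot\|$ is the Frobenius norm.

**The entropy function.** For $x,y>0$, put

$$\mathcal E(x,y)=x\log(1+y/x)+y\log(1+x/y).$$

This function is symmetric, increasing and homogeneous of degree one. Multiplying an argument by a constant therefore changes it by at most a constant factor. We have $\mathcal E(x,y)\asymp y\log(1+x/y)$ for $y\le x$, and $\mathcal E(x,y)\asymp\log\binom{x+y}{x}$ for positive integers.

**Dimension.** The quotient $U/G$ is an Alexandrov space of nonnegative curvature. Its dimension equals its Hausdorff dimension, and $P_G(U,\varepsilon)=O(\varepsilon^{-\dim(U/G)})$ as $\varepsilon\to0$ (Burago et al., 1992). In particular, $\sum_i\dim(U_i/G)\le\dim((\bigoplus_iU_i)/G)$, since the latter quotient has a 1-Lipschitz map onto $\prod_i(U_i/G)$.

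**Matrices.** The sorted vector of singular values is a 1-Lipschitz function of a matrix (Mirsky, 1960). The map $X\mapsto(XX^\top)^{1/2}$ is $\sqrt2$-Lipschitz (Araki and Yamagami, 1981). Both statements refer to the Frobenius norm.

**Classical Lie algebras.** Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $f=\dim_{\mathbb R}\mathbb F$. Write $\mathfrak{su}(\ell,\mathbb F)$ for $\mathfrak{so}(\ell)$, $\mathfrak{su}(\ell)$ or $\mathfrak{sp}(\ell)$, and $U(\ell,\mathbb F)$ for $O(\ell)$, $U(\ell)$ or $Sp(\ell)$. Their dimensions are $f\ell^2/2+O(\ell)$. Every compact simple Lie algebra of large dimension is some $\mathfrak l=\mathfrak{su}(\ell,\mathbb F)$.

The *natural module* of $\mathfrak l$ is $E=\mathbb F^\ell$. Its *quadratic modules* are the following subspaces of $\operatorname{End}_{\mathbb R}(E)$, under conjugation:

- $\mathfrak l$ itself;
- the traceless Hermitian matrices;
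- for $\mathbb F=\mathbb C$, the antilinear maps with symmetric matrix, and those with skew-symmetric matrix.

They have dimension at least $f\ell^2/2-O(\ell)$. For large $\ell$, their commutant is $\mathbb R$, or $\mathbb C$ in the antilinear cases. Each contains a map that is orthogonal on a prescribed coordinate subspace $\mathbb F^2$ and zero on its complement.

**Fact 1.** *For large $\ell$, every nontrivial irreducible $\mathfrak l$-module of dimension at most $c\ell^3$ is natural or quadratic.*

This is a standard consequence of Weyl's dimension formula. The highest weights are listed in Lübeck (2001, Theorem 5.1), on taking the characteristic large.

A multiple of the natural module is a matrix space $\mathbb F^{\ell\times r}$. A sum of $q$ copies of a quadratic module is a subspace of $\operatorname{Hom}_{\mathbb R}(E^q,E)$. We scale these identifications so that the norm is the real Frobenius norm.

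**Fact 2.** *For large $\ell$, every orthogonal map of such a module that normalizes $\mathfrak l$ has the form $X\mapsto gXh$ with $g,h$ orthogonal. Hence the singular values of a vector relative to $\mathfrak l$ are intrinsically defined.*

Indeed, every automorphism of $\mathfrak l$ is conjugation by a linear or antilinear isometry of $E$, and is therefore induced by a map of this form. After removing it, we have an element of the centralizer, which acts by right multiplication by Schur's lemma. Compare Gorodski et al. (2023, Lemma 11).

**Finite groups.** We use the following consequence of the classification of finite simple groups (Gorodski et al., 2023, Lemmas 14, 15 and 17).

**Fact 3.** *Let $L$ be a finite quasisimple group with a nontrivial irreducible complex representation of degree $\nu$, and let $S=L/Z(L)$. Then $\log|\operatorname{Aut}S|\le C\nu$, unless $S=A_m$ with $m\ge12$ and the representation is the standard one, of degree $m-1$.*

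We also use that the generalized Fitting subgroup of a finite group contains its own centralizer. This subgroup is the product of the Fitting subgroup and the layer, and the layer is the central product of the quasisimple components (Aschbacher, 2000, §31).

## Appendix B. Proof of Theorem 1

**Lemma 1.** *If $\operatorname{Pack}(G,\varepsilon)\ge2n^2$, then $R_n(G)\ge\varepsilon/8$.*

*Proof.* Take $2n^2$ orbits at pairwise distance at least $\varepsilon$, and let $\nu$ be the uniform mixture of their invariant probability measures. Draw $n^2$ of these orbits independently and uniformly, and let $\mu$ be the uniform mixture over the draws. At least half of the orbits are missed, so $W_1(\mu,\nu)\ge\varepsilon/2$.

A sample from $\mu$ first selects one of the $n^2$ draws. Conditional on $n$ samples selecting distinct draws, their law, averaged over $\mu$, is $\nu^{\otimes n}$. Their unconditional law is thus within total variation $\binom n2/n^2\le1/2$ of $\nu^{\otimes n}$. For any estimator,

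$$\mathbb E_{\nu,\nu}|\widehat W|+\mathbb E_{\mu,\nu}(\varepsilon/2-\widehat W)_+\ge\varepsilon/4,$$

where the second expectation includes the choice of $\mu$. This proves the bound for the divergence. For a distribution estimator, apply it to $\widehat W=W_1(\tilde\mu,\nu)$. ∎

Lemma 1 gives $n(G,\varepsilon)>\sqrt{\operatorname{Pack}(G,9\varepsilon)/2}$. Theorem 1 now follows from Theorem 3, after decreasing $c$ and $\varepsilon_0$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *Suppose $\mathbb S/G$ is covered by $N$ sets of diameter at most $\varepsilon$. Then the group average $\tilde\mu$ of the empirical measure satisfies $\mathbb E[W_1(\tilde\mu,\mu)]\le\varepsilon+\sqrt{N/n}$.*

*Proof.* Turn the cover into an invariant Borel partition $A_1,\dots,A_N$. Both measures are invariant, so in the dual formula for $W_1$ we may average the test function over $G$. We may also shift it to take values in $[-1,1]$. It is then within $\varepsilon/2$ of a $[-1,1]$-valued function that is constant on each $A_i$. Hence

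$$W_1(\tilde\mu,\mu)\le\varepsilon+\sum_i|\tilde\mu(A_i)-\mu(A_i)|.$$

The sum has expectation at most $\sum_i\sqrt{\mu(A_i)/n}\le\sqrt{N/n}$. ∎

Let $\mathcal C_k=\{x\in\mathbb R^k:x_1\ge\dots\ge x_k\ge0\}$.

**Lemma 3.** *For every integer $M\ge1$, the unit ball of $\mathcal C_k$ is covered by $\exp(C\mathcal E(k,M))$ balls of radius $3/M$.*

*Proof.* Split the indices into ranges $[2^j,2^{j+1})$, for $0\le j<L=\lfloor\log_2k\rfloor+1$. Monotonicity gives $\sum_j2^jx_{2^j}^2\le2$. Round $2^{j/2}x_{2^j}$ up to a positive multiple $\beta_j$ of $L^{-1/2}$. Then $|\beta|\le3$, and there are at most $\binom{4L}{L}\le16^L$ choices of $\beta$.

On the $j$th range, $2^{j/2}x/\beta_j$ is a monotone sequence in $[0,1]$. We approximate it with root-mean-square error $1/M$. Rounding needs at most $\binom{2^j+M}{M}$ centers. Alternatively, $e^{CM}$ centers suffice, because monotone functions into $[0,1]$ have $\delta$-entropy at most $C/\delta$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).

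The total error is at most $|\beta|/M\le3/M$. The logarithm of the number of centers is at most

$$CL+C\sum_{j<L}\min\{\mathcal E(2^j,M),M\}\le C\mathcal E(k,M).$$

Here the terms with $2^j\le M$ sum to $O(\mathcal E(\min\{k,M\},M))$. When $k>M$, there are at most $\log_2(2k/M)$ other terms. ∎

*Proof of Theorem 2.* Every orbit contains a sorted vector, whose positive and negative parts determine two elements of the unit ball of $\mathcal C_{d+1}$. By Lemma 3, the quotient is covered by $N\le\exp(C\mathcal E(d,1/\varepsilon))$ sets of diameter at most $\varepsilon/4$. With $n=\lceil16N/\varepsilon^2\rceil$, Lemma 2 bounds the error for each distribution by $\varepsilon/2$. The estimator $W_1(\tilde\mu,\tilde\nu)$ then has error at most $\varepsilon$, and $\log n\le C\mathcal E(d,1/\varepsilon)$. ∎

*Proof of Corollary 1.* Put $M_*=\log n/\log(1+d/\log n)$. Then $M_*\le2d$ and $\mathcal E(d,M_*)\asymp\log n$. Also, $\mathcal E(d,\lambda M)/\mathcal E(d,M)\to\infty$ as $\lambda\to\infty$, uniformly for $0<M\le2d$. Fix a large constant $\lambda$.

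Theorem 1 with $1/\varepsilon=\lambda\max\{1,M_*\}$ gives $n(G,\varepsilon)>n$, which is the lower bound. If $\lambda/M_*\le\varepsilon_0$, Theorem 2 gives $R_n(S_{d+1})\le\lambda/M_*$. Otherwise use $R_n\le2$. ∎

## Appendix D. Proof of Theorem 3

Let $K=[G^0,G^0]$ be the semisimple part of the identity component of $G$. Below, an *ideal* means a simple ideal of its Lie algebra.

### D.1 Sorted vectors inside the quotient

Let $a=a(V,G)$ be the largest $k$ for which there is a map $\iota:\mathcal C_k\to V$ with

$$|\iota(x)|=|x|,\qquad\operatorname{dist}_G(\iota(x),\iota(y))\ge|x-y|.$$

Any ray shows that $a\ge1$, and the growth of packing numbers shows that $a\le d+1$.

**Lemma 4.** *For $\varepsilon\le1/16$, we have $\log P_G(V,\varepsilon)\ge c\,\mathcal E(a,1/\varepsilon)$.*

*Proof.* It suffices to pack the unit ball of $\mathcal C_a$. First let $4\le1/\varepsilon\le a$. Put $M=\lfloor1/(4\varepsilon)\rfloor$ and $L=\lfloor\log_4(a/M)\rfloor\ge1$. For $j=0,\dots,L-1$ in turn, reserve $M$ consecutive groups of $4^j$ coordinates. This uses at most $a$ coordinates.

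Given $\omega\in\{0,1\}^{L\times M}$, assign to the $i$th group of level $j$, for $1\le i\le M$, the value

$$\frac{2^{-j}}{\sqrt{4LM}}\Big(2-\frac{i-\omega_{ji}}{M}\Big),$$

and set the remaining coordinates to zero. The resulting vectors are sorted and have norm at most one. Their squared distances are the Hamming distances divided by $4LM^3$. The Gilbert–Varshamov bound gives at least $e^{LM/8}$ words at pairwise Hamming distance at least $LM/4$. The corresponding vectors are $1/(4M)$-separated, and $LM\asymp\mathcal E(a,1/\varepsilon)$.

If $1/\varepsilon\ge4a$, comparing volumes gives at least $\varepsilon^{-a}/(2^aa!)\ge(2a\varepsilon)^{-a}$ points, which suffices. If $a<1/\varepsilon<4a$, use the first construction at scale $1/a$. ∎

Choose a decomposition $V=W_1\oplus\dots\oplus W_b$ into nonzero subspaces permuted by $G$, with $b$ maximal. Call these subspaces *blocks*, and let $H_j\le O(W_j)$ be the image of the stabilizer of $W_j$. By maximality, $H_j$ is *primitive*: it permutes no nontrivial orthogonal decomposition of $W_j$. Hence every closed normal subgroup of $H_j$ acts isotypically. The group $G^0$ preserves each block and maps onto $H_j^0$. In particular, each block is an isotypic $K$-module.

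**Lemma 5.** *We have $a\ge\sum_ja(W_j,H_j)$.*

*Proof.* Choose an optimal map $\iota_j$ for one block in each $G$-orbit of blocks, and transport it to the others by elements of $G$. Cut a sorted vector $x$ into consecutive pieces $x^{(j)}$ of lengths $a(W_j,H_j)$, and put $\iota(x)=\sum_j\iota_j(x^{(j)})$. If $g$ permutes the blocks by $\sigma$, then

$$|g\iota(x)-\iota(y)|^2\ge\sum_j|x^{(j)}-y^{(\sigma j)}|^2\ge|x-y|^2.$$

The last step is the rearrangement inequality. ∎

### D.2 Irreducible summands

For $0<\rho\le1$, call a $K$-module $U$ *$(\Delta,\rho)$-rich* if $P_K(U,\varepsilon)\ge(\rho/\varepsilon)^\Delta$ for all $\varepsilon>0$.

**Lemma 6.**

1. *Every nonzero module is $(1,1)$-rich.*
2. *If each $U_i$ is nonzero and $(\Delta_i,\rho)$-rich, then $\bigoplus_iU_i$ is $(\frac12\sum_i\Delta_i,\rho/8)$-rich.*
3. *If a compact subgroup of $O(N)$ has $\delta$-nets of size at most $e^{CN}\delta^{-4N/5}$ for all $\delta\le1$, then $\mathbb R^N$ is $(N/5,c)$-rich for that group.*

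*Proof.* For part 1, take vectors of norms $0,\varepsilon,2\varepsilon,\dots$.

For part 2, we may assume by part 1 that every $\Delta_i\ge1$. Put $\Delta=\sum_i\Delta_i$ and $t=\rho/(2\varepsilon)$, and assume $t\ge4$. Take a $2\varepsilon$-separated set of size at least $t^{\Delta_i}$ in the unit ball of $U_i$, and scale it by $\sqrt{\Delta_i/\Delta}$. The product of these sets lies in the unit ball. Two of its points at orbit distance less than $\varepsilon$ agree on an index set $I$ with $\sum_{i\in I}\Delta_i\ge\Delta/2$. There are at most $2^\Delta$ index sets, so each point is this close to at most a fraction $2^\Delta t^{-\Delta/2}$ of the product. Greedy selection gives at least $(t/4)^{\Delta/2}$ separated points.

For part 3, the $\delta$-neighborhood of an orbit in the unit ball is covered by $e^{CN}\delta^{-4N/5}$ balls of radius $2\delta$. Compare volumes. ∎

Fix a constant $\ell_0\ge4\cdot10^6$ large enough for Facts 1 and 2. We divide the irreducible $K$-modules $W$ into four types.

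- **Two-sided:** $W=\mathbb F^{\ell\times r}$ with $\ell\ge r\ge\ell_0$, and exactly two ideals act, namely $\mathfrak{su}(\ell,\mathbb F)$ on the left and $\mathfrak{su}(r,\mathbb F)$ on the right. We say that $W$ *marks* both ideals and has *rank* $r$.
- **One-sided:** $W$ is not two-sided, and $W=\mathbb F^{\ell\times r}$ for an ideal $\mathfrak{su}(\ell,\mathbb F)$ acting on the left, with $\ell\ge\ell_0$ and $r<\ell$. It marks this ideal and has rank $r$. The other ideals act on the right, so the marked ideal is the unique largest one acting on $W$.
- **Quadratic:** $W$ is a quadratic module of an ideal $\mathfrak{su}(\ell,\mathbb F)$ with $\ell\ge\ell_0$. It marks this ideal and has rank $\ell$. No other ideal acts, since the commutant is commutative.
- **Generic:** all other irreducible modules, including the trivial one. These mark nothing.

Put $e(W)=\dim W$ for generic modules, $e(W)=r^2$ for one-sided modules, and $e(W)=0$ otherwise.

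**Lemma 7.** *A generic or one-sided module $W$ is $(c\,e(W),c)$-rich. For every type, the number $t$ of ideals acting nontrivially on $W$ satisfies $t^2\le C\dim(W/K)$.*

*Proof.* Replace $K$ by its image in $O(W)$, and put $N=\dim W$. A complex irreducible constituent of $W$ is a tensor product of nontrivial representations of the ideals, so $t\le\log_2N$. Also, $W$ is isotypic for each ideal.

Call an ideal *large* if its dimension exceeds $N^{3/4}$. For large $N$, such an ideal is classical with $\ell\ge cN^{3/8}$. So there are at most two large ideals, and by Fact 1 each acts through natural or quadratic modules. The other ideals have total dimension at most $N^{3/4}\log_2N$.

*Step 1: nets.* We claim that, for $\delta\le1$, the group $K$ has a $\delta$-net of size at most

$$e^{CN}(C/\delta)^{\dim K}. \tag{2}$$

Every element of a connected semisimple subgroup of $O(N)$ is conjugate to $\exp(2\pi i\sum_jt_j\alpha_j^\vee)$, where the $\alpha_j^\vee$ are the simple coroots and $|t_j|\le1/2$. By the representation theory of $\mathfrak{sl}_2$, each coroot has operator norm less than $N$. So every element has a logarithm of operator norm at most $\pi N^2$ in the Lie algebra. The exponential is 1-Lipschitz on skew matrices, which gives nets of size $(CN^2/\delta)^{\dim}$.

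This proves (2) for bounded $N$. For large $N$, use it for the product of the factors that are not large. In a large factor, acting naturally or quadratically, every element has a logarithm of operator norm at most $4\pi$. Multiplying at most three $\delta/3$-nets proves (2).

*Step 2: a gap in dimensions.* Let $K'\le U(r,\mathbb F)$ be connected, semisimple and irreducible over $\mathbb F$. We claim that either its Lie algebra is $\mathfrak{su}(r,\mathbb F)$, or

$$\dim K'\le(1/4+o(1))fr^2\qquad(r\to\infty). \tag{3}$$

As a real module, $\mathbb F^r$ is isotypic, so $K'$ has at most $\log_2(4r)$ ideals. If all have dimension at most $r^{3/2}$, then (3) holds. Otherwise, Fact 1 shows that some ideal $\mathfrak{su}(\ell',\mathbb F')$, with $\ell'\ge cr^{3/4}$, acts by $q\le Cr^{1/4}$ copies of its natural module. The other ideals lie in its commutant, which has dimension $f'q^2=o(r^2)$. Since $fr=f'\ell'q$,

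$$\dim K'=\frac{f}{f'q^2}\cdot\frac{fr^2}{2}+o(r^2).$$

The commutant contains $\mathbb F$, so $f'q^2/f$ is an integer. If this integer is at least two, (3) follows. If it is one, then the commutant is $\mathbb F$, so $q=1$, $\mathbb F'=\mathbb F$ and $\ell'=r$.

*Step 3: one-sided modules.* By Lemma 6(1), we may assume that $r$ is large. The group $K'$ acting on the right is irreducible over $\mathbb F$, and satisfies (3) because $W$ is not two-sided. For $X,Y$ supported on the first $r$ rows,

$$\operatorname{dist}_K(X,Y)\ge\operatorname{dist}_{U(r,\mathbb F)\times K'}(X,Y).$$

Indeed, $\langle gXh,Y\rangle$ depends only on the upper left $r\times r$ corner of $g$. This corner is a contraction, and a linear function on contractions is maximized at a unitary matrix.

The group $U(r,\mathbb F)\times K'$ has dimension at most $(3/4+o(1))fr^2$, and it acts on a space of dimension $fr^2$. Its first factor has nets of size $(C/\delta)^{\dim}$. Its second factor satisfies (2), applied to an irreducible real summand of $\mathbb F^r$. Lemma 6(3) applies.

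*Step 4: generic modules.* We may assume that $N$ is large. By (2) and Lemma 6(3), it suffices to show that $\dim K\le(3/4+o(1))N$. This is clear if no ideal is large. Otherwise let $\mathfrak l=\mathfrak{su}(\ell,\mathbb F)$ be a largest ideal.

Suppose $\mathfrak l$ acts by $q$ copies of a quadratic module. Then $2\le q\le CN^{1/4}$, and $\dim K\le\dim\mathfrak l+2q^2\le(1/2+o(1))N$.

Otherwise $W=\mathbb F^{\ell\times r}$, and $r\ge\ell$ because $W$ is generic. If $r\le2\ell$, then (3) gives

$$\frac{\dim K}{N}\le\frac{\ell}{2r}+\frac{r}{4\ell}+o(1)\le\frac34+o(1).$$

If $r>2\ell$, then $\dim K\le2\dim\mathfrak l+o(N)\le(1/2+o(1))N$.

*Step 5: the number of ideals.* Richness implies $\dim(W/K)\ge\max\{1,c\,e(W)\}$. We have $t\le\log_2N$ for generic modules, $t\le1+\log_2(4r)$ for one-sided modules, and $t\le2$ otherwise. ∎

### D.3 Summands that share an ideal

When an ideal acts on two summands, their relative position survives in the quotient. The next lemma measures the resulting entropy.

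**Lemma 8.** *Let $\mathfrak l=\mathfrak{su}(\ell,\mathbb F)$ be an ideal with $\ell\ge\ell_0$, and let $10^6\le u\le p\le\ell$. Let $U_1,U_2$ be orthogonal $K$-submodules. Suppose that each $U_i$, as an $\mathfrak l$-module, is either quadratic or $\mathbb F^{\ell\times r_i}$, with $r_1\ge p$ and $r_2\ge u$ where applicable. Then $U_1\oplus U_2$ is $(cpu,cu/p)$-rich.*

*Proof.* An element of $K$ acts on $U_i$ by $X\mapsto gXh_i$, with orthogonal maps $g,h_i$ and the same $g$ for both modules. In the quadratic case, $h_i=g^\top$. We fix a vector in $U_1$ that forces $g$ to be nearly block diagonal, and vary the vector in $U_2$.

Put $s=\lfloor u/10^6\rfloor$ and $m=\lfloor p/(4s)\rfloor$. Then $m\ge250000$ and $m\asymp p/u$. Let $\Pi_1,\dots,\Pi_m$ project onto disjoint sets of $2s$ coordinates of $\mathbb F^\ell$. Put $\Pi=\sum_{j\ge1}\Pi_j$ and $\Pi_0=I-\Pi$. Choose $X\in U_1$ with

$$(XX^\top)^{1/2}=D:=\sum_{j=1}^mj\,\Pi_j.$$

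Let $Q$ project onto $1000s$ column coordinates of $U_2$, chosen in the range of $\Pi_0$ in the quadratic case. Let $\mathcal B$ be the set of matrices $B=\Pi BQ$ over $\mathbb F$ with $\|\Pi_jB\|_{\rm op}\le1$ for all $j$. Put $Y(B)=B$ in the natural case. In the quadratic case, view $B$ as a linear or antilinear map as appropriate, and put $Y(B)=B\pm B^\top\in U_2$. The vector

$$v(B)=(X/m,\ Y(B))$$

has norm at most $3\sqrt p$.

Suppose that an element of $K$ moves $v(B)$ to within $\eta$ of $v(B')$. Then $\|gXh_1-X\|\le m\eta$, and the Araki–Yamagami inequality gives

$$\sum_{i,j\ge0}(i-j)^2\|\Pi_ig\Pi_j\|^2=\|gD-Dg\|^2\le2m^2\eta^2.$$

Put $g_0=\sum_{j\ge1}\Pi_jg\Pi_j$. By the operator norm constraints and Cauchy–Schwarz,

$$\|(g-g_0)B\|^2\le\sum_{i\ge0}\Big(\sum_{j\ne i}\|\Pi_ig\Pi_j\|\Big)^2\le\frac{\pi^2}{3}\cdot2m^2\eta^2\le9m^2\eta^2.$$

Since $B'=\Pi Y(B')Q$, we have $\|\Pi gY(B)h_2Q-B'\|\le\eta$. In the quadratic case, the contribution of $B^\top$ has norm at most $\|QgB\|=\|Q(g-g_0)B\|\le3m\eta$. In both cases, with $h_0=Qh_2Q$,

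$$\|B'-g_0Bh_0\|\le7m\eta. \tag{4}$$

The set $\mathcal B$ has real dimension $N=2000fms^2\asymp pu$. The pair $(g_0,h_0)$ lies in the operator norm unit ball of a real space of dimension at most

$$m(8s)^2+(4000s)^2\le128ms^2\le N/2.$$

Put $\delta=m\eta/\sqrt p$, and suppose that $\delta\le1$. Take a $\delta$-net of these pairs, and note that $\|B\|\le\sqrt{2p}$. For fixed $B$, the matrices $B'$ satisfying (4) are covered by $(3/\delta)^{N/2}$ balls of radius $10\delta\sqrt p$. Each such ball meets the span of $\mathcal B$ in volume at most $(C\delta/\sqrt s)^N$.

On the other hand, $\operatorname{vol}\mathcal B\ge(c/\sqrt s)^N$. To see this, note that a Gaussian $2s\times1000s$ matrix with entries of standard deviation $c/\sqrt s$ has operator norm at most one with probability at least $1/2$. Its density is at most $(C\sqrt s)^{N/m}$, which bounds the volume of each of the $m$ factors of $\mathcal B$.

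Greedy selection therefore gives at least $(c/\delta)^{N/2}$ vectors $v(B)$ at pairwise orbit distance at least $\eta$. Divide them by $3\sqrt p$, and take $\eta=3\sqrt p\,\varepsilon$, so that $\delta=3m\varepsilon$. ∎

Fix a decomposition of $V$ into irreducible $K$-modules. For a marked ideal $\mathfrak l=\mathfrak{su}(\ell,\mathbb F)$, list the ranks of the summands marking it as $r_1\ge r_2\ge\cdots$. All of them are at most $\ell$. Define

$$p_{\mathfrak l}=r_1,\qquad u_{\mathfrak l}=\sum_{i\ge2}r_i,\qquad s_{\mathfrak l}=u_{\mathfrak l}\min\{\ell,\ p_{\mathfrak l}+u_{\mathfrak l}\}.$$

**Lemma 9.** *Let $0<\rho\le1$, and let $\mathcal L$ be a nonempty set of marked ideals with $u_{\mathfrak l}\ge\max\{\ell_0,\rho p_{\mathfrak l}\}$. Let $V_{\mathcal L}$ be the sum of all summands that mark a member of $\mathcal L$. Then $V_{\mathcal L}$ is $(c\sum_{\mathcal L}s_{\mathfrak l},c\rho)$-rich.*

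*Proof.* First consider any family of summands marking one ideal. Let $p$ be its largest rank, and suppose that the other ranks have sum $u\ge\ell_0/2$. We claim that the sum of the family is

$$\big(c\,u\min\{\ell,p+u\},\ c\min\{1,u/p\}\big)\text{-rich}. \tag{5}$$

Suppose $p+u<3\ell$. List the summands by decreasing rank, and place them alternately in two groups. The total ranks satisfy $R_1\ge R_2\ge u/2$ and $(p+u)/2\le R_1\le p+R_2$. Each group either contains a quadratic summand or sums to a multiple of the natural module with at least $R_i$ columns. Lemma 8, with parameters $\min\{\ell,R_1\}$ and $\min\{\ell,R_2\}$, gives (5).

If $p+u\ge3\ell$, greedily form $\lfloor(p+u)/(3\ell)\rfloor$ disjoint subfamilies of total rank in $[2\ell,3\ell)$. Each is $(c\ell^2,c)$-rich by the first case, and Lemma 6(2) gives (5).

Now assign every two-sided summand to one of its two ideals by an independent fair coin. Assign each one-sided or quadratic summand to its marked ideal. With probability at least $1/4$, a given ideal receives its first summand and at least half of the remaining rank. So for some assignment, the ideals for which this happens carry at least a quarter of $\sum_{\mathcal L}s_{\mathfrak l}$. Their families are disjoint. Apply (5) and Lemma 6(2). ∎

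These quantities account for the whole dimension of the quotient.

**Lemma 10.** *With sums over the irreducible summands $W$ and the marked ideals $\mathfrak l$,*

$$\sum_{\mathfrak l}p_{\mathfrak l}\le6a\qquad\text{and}\qquad d\le C\Big(a+\sum_We(W)+\sum_{\mathfrak l}s_{\mathfrak l}\Big).$$

*Proof.* Let a block $W_j$ be a multiple of a nongeneric module $W$ of rank $r$. We show that $a(W_j,H_j)\ge r/3$.

In one copy of $W$, let $\iota(x)$ be the diagonal matrix with entries $x_1,\dots,x_r$. In the quadratic case, use $\lfloor r/2\rfloor$ orthogonal $2\times2$ blocks multiplied by the $x_i$. Normalize $\iota$ to preserve norms. Relative to any marked ideal, the singular values of $\iota(x)$ are the $x_i$, each repeated equally often and scaled by the same factor. The group $H_j$ permutes the ideals marked by $W$. By Fact 2, the same description holds for $h\iota(x)$, for every $h\in H_j$. Mirsky's inequality gives $|h\iota(x)-\iota(y)|\ge|x-y|$.

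Every isomorphism class of summands occurs in some block, distinct classes occur in distinct blocks, and each class marks at most two ideals. The first inequality follows from Lemma 5.

For the second, write the component of a vector in a nongeneric summand $W$ as $(\prod_{\mathfrak l}g_{\mathfrak l,W})w_0$. Here $\mathfrak l$ runs over the ideals marked by $W$, and $g_{\mathfrak l,W}$ lies in the corresponding connected classical group. By the standard matrix normal forms, $w_0$ can be taken in a fixed subspace $\Sigma_W$:

- for one-sided $W$, the matrices supported on the first $r$ rows, with dimension at most $4e(W)$;
- for two-sided $W$, the diagonal matrices over $\mathbb F$, with dimension at most $4r$;
- for quadratic $W$, the block diagonal elements with blocks of size at most two, with dimension at most $Cr$.

Only the first $r$ columns of each $g_{\mathfrak l,W}$ matter.

For each marked $\mathfrak l$, act by its group to make $g_{\mathfrak l,W}$ the identity for its first summand. If $p_{\mathfrak l}+u_{\mathfrak l}<\ell$, then use the stabilizer of the first $p_{\mathfrak l}$ basis vectors to move the other $u_{\mathfrak l}$ relevant columns into $\mathbb F^{p_{\mathfrak l}+u_{\mathfrak l}}$. In either case, at most $4s_{\mathfrak l}$ real parameters describe those columns.

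These normalizations do not interfere with each other. Different ideals commute. On a nongeneric summand that does not mark it, an ideal either acts trivially or acts on the right and preserves $\Sigma_W$.

The ranks of all nongeneric summands sum to at most $\sum_{\mathfrak l}(p_{\mathfrak l}+s_{\mathfrak l})$. Leaving the generic components unrestricted, we see that every $K$-orbit meets the image of a polynomial map in at most

$$C\Big(\sum_We(W)+\sum_{\mathfrak l}(p_{\mathfrak l}+s_{\mathfrak l})\Big)$$

real variables. This number bounds $\dim(V/K)$, which is at least $d$. ∎

### D.4 From the semisimple part to the whole group

**Lemma 11.** *Let $H\le O(U)$ be closed and primitive. Suppose that $K_H=[H^0,H^0]$ has $t$ simple ideals and that $U$ is a sum of $q$ irreducible $K_H$-modules. Then there are an abelian normal subgroup $Z$ and an integer $1\le k\le\min\{q,a(U,H)\}$ with*

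$$\log[H:ZK_H]\le C(q+t^2+k\log k).$$

*The group $Z$ commutes with $K_H$ and contains its center. It consists of scalars, either real or for a complex structure on $U$.*

*Proof.* Let $Z$ be a maximal abelian normal subgroup. It is closed and acts isotypically, so its real span is $\mathbb R$ or $\mathbb C$. Thus $H_1=C_H(Z)$ has index at most two and contains $H^0$. By maximality,

$$\text{every abelian subgroup of }H_1\text{ that is normal in }H\text{ lies in }Z. \tag{6}$$

In particular, $Z$ contains the centers of $H^0$ and $K_H$.

Let $H_2$ be the centralizer of $K_H$ in $H_1$. The group $H_1/(H_2K_H)$ embeds in the outer automorphism group of the Lie algebra of $K_H$, which has order at most $6^tt!$. The identity component of $H_2$ lies in $Z$.

If $Z$ is finite, put $F=H_2$. Otherwise $Z$ is a circle, and we put $F=\{h\in H_2:\det_{\mathbb C}h=1\}$. In both cases, $F$ is finite and normal in $H$, and $H_2=FZ$. It remains to bound $[F:Z_F]$, where $Z_F=F\cap Z$ is cyclic and central in $F$.

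The group $F$ lies in the commutant of $K_H$, which is an algebra of $q\times q$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$. So its complex irreducible constituents in $U$ have degree at most $2q$. A subgroup of $F$ that is normal in $H$ acts isotypically, so each of its constituents is faithful.

Let $J$ be the Fitting subgroup of $F$. By (6), its center is $Z_F$. Its nilpotency class is at most two, since otherwise the penultimate nontrivial term of its lower central series would be abelian and noncentral, contradicting (6). A faithful irreducible character $\chi$ of such a group vanishes off the center. Hence $|J/Z_F|=\chi(1)^2\le4q^2$. The number of automorphisms of $J$ fixing $Z_F$ pointwise is therefore at most

$$|\operatorname{Aut}(J/Z_F)|\cdot|\operatorname{Hom}(J/Z_F,Z_F)|\le\exp(C\log^2(2q)).$$

Let $L_1,\dots,L_s$ be the components of $F$, with simple quotients $\bar L_i$. A constituent of the layer is a tensor product of representations of the $L_i$, with degrees $\nu_i\ge2$ and $\prod_i\nu_i\le2q$. So $s\le\log_2(2q)$ and $\sum_i\nu_i\le2q$. The layer is perfect, so it has at most $s!\prod_i|\operatorname{Aut}\bar L_i|$ automorphisms. The centralizer in $F$ of the generalized Fitting subgroup is abelian, and equals $Z_F$ by (6). Thus

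$$\log[F:Z_F]\le Cq+\sum_i\log|\operatorname{Aut}\bar L_i|.$$

By Fact 3, the components other than standard alternating ones contribute $O(q)$. Standard alternating components with $\nu_i\le\sqrt{2q}$ contribute $O(\sqrt q\log^2(2q))=O(q)$. If no component remains, take $k=1$.

Otherwise exactly one remains, with degree $m-1\in(\sqrt{2q},2q]$. It contributes $O(m\log m)$, and it is normal in $H$ by uniqueness. So $U$ is a multiple of the standard module of $A_m$, that is, a space of real matrices with $m$ rows summing to zero. Since $\operatorname{Aut}A_m=S_m$ and the standard module is absolutely irreducible, $H$ acts by permuting rows and multiplying on the right by orthogonal matrices.

The sorted vector of row norms is therefore invariant and 1-Lipschitz. Put $k=\lfloor m/2\rfloor\le q$. For $x\in\mathcal C_k$, take the matrix whose only nonzero column is $(x,-x)/\sqrt2$, with a zero appended if $m$ is odd. This shows that $a(U,H)\ge k$. ∎

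**Lemma 12.** *Let $U\subseteq V$ be a nonzero $G$-submodule that is a sum of $q$ irreducible $K$-modules. For $d\ge2$ and $\varepsilon\le1$,*

$$\log P_G(V,\varepsilon)\ge\log P_K(U,4\varepsilon)-Cd-C\min\{a,q\}\log(d/\varepsilon).$$

*Proof.* Work with the image of $G$ in $O(U)$. Decompose $U$ into $b$ blocks, and apply Lemma 11 to each, obtaining $Z_j,q_j,t_j,k_j$. By Lemma 5, the sum $k=\sum_jk_j$ satisfies $b\le k\le\min\{a,q\}$.

Let $G_1$ consist of the elements that preserve every block and act on the $j$th block through $Z_jK_{H_j}$. Then

$$\log[G:G_1]\le\log b!+C\sum_j(q_j+t_j^2+k_j\log k_j). \tag{7}$$

Every $g\in G_1$ induces an inner automorphism on each ideal, since each ideal acts faithfully on some block. After multiplication by an element of $K$, it centralizes $K$. Its restriction to the $j$th block then lies in $Z_j$, because $Z_j$ contains the center of $K_{H_j}$. Hence $G_1\subseteq KT$, where $T=\prod_jZ_j$.

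For $U=V$, this gives $\dim(V/K)\le d+1+b\le2d+2$. For any $U$, Lemma 7 and the superadditivity of dimension then give

$$\sum_j(q_j+t_j^2)\le C\dim(V/K)\le Cd.$$

So (7) is at most $C(d+k\log k)$.

The group $T$ has an $\varepsilon$-net of size at most $(7/\varepsilon)^b$. Every $G$-orbit in the unit ball of $U$ thus lies within $\varepsilon$ of a union of at most $[G:G_1](7/\varepsilon)^b$ orbits of $K$. Applying this to a maximal $\varepsilon$-separated set of $G$-orbits gives

$$P_K(U,4\varepsilon)\le[G:G_1](7/\varepsilon)^bP_G(U,\varepsilon).$$

The lemma follows because $k\le d+1$ and $P_G(U,\varepsilon)\le P_G(V,\varepsilon)$. ∎

### D.5 Completing the proof

**Proposition 1.** *There are absolute constants $\theta\in(0,1)$ and $d_0$ such that, if $d\ge d_0$ and $a\le\theta d$, then for all $\varepsilon>0$,*

$$\log P_G(V,\varepsilon)\ge cd\log(c\rho_0/\varepsilon),\qquad\rho_0=\min\{1,d/a^2\}.$$

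*Proof.* We may assume $\varepsilon\le\rho_0$. Note that $\rho_0\ge1/d$. Put $\tau=\theta_1d/a$ for a small constant $\theta_1$. Discard every marked ideal with $u_{\mathfrak l}<\ell_0$ or $u_{\mathfrak l}<\min\{p_{\mathfrak l},\tau\}$. A discarded ideal has $s_{\mathfrak l}\le(2\ell_0^2+2\tau)p_{\mathfrak l}$. By Lemma 10, the discarded $s_{\mathfrak l}$ sum to at most $Ca+12\theta_1d$.

Fix $\theta_1$ small enough. For all sufficiently small $\theta$, Lemma 10 then gives

$$\sum_We(W)+\sum_{\mathfrak l\text{ retained}}s_{\mathfrak l}\ge cd,$$

with $c$ independent of $\theta$. Since $p_{\mathfrak l}\le6a$, every retained ideal has $u_{\mathfrak l}/p_{\mathfrak l}\ge c\rho_0$. We distinguish two cases, at least one of which holds.

*Case 1: the set $\mathcal L$ of retained ideals with $p_{\mathfrak l}>\sqrt d$ satisfies $S:=\sum_{\mathcal L}s_{\mathfrak l}\ge cd$.*

The group $G$ permutes the ideals and the $K$-isotypic components, preserving markings, ranks and multiplicities. Hence $V_{\mathcal L}$ is a $G$-submodule. It is $(cS,c\rho_0)$-rich by Lemma 9. Since $s_{\mathfrak l}\ge u_{\mathfrak l}\sqrt d$ on $\mathcal L$, its number of irreducible summands is at most $\sum_{\mathcal L}(1+u_{\mathfrak l})\le2S/\sqrt d$. Lemma 12 gives

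$$\log P_G(V,\varepsilon)\ge cS\log(\rho_0/\varepsilon)-CS-\frac{CS}{\sqrt d}\big(\log(\rho_0/\varepsilon)+2\log d\big).$$

For large $d$, this implies the claim.

*Case 2: either $\sum_We(W)\ge cd$, or the retained ideals with $p_{\mathfrak l}\le\sqrt d$ satisfy $\sum s_{\mathfrak l}\ge cd$.*

Put $\rho=\max\{\rho_0,d^{-1/2}\}$. Then $V$ is $(cd,c\rho)$-rich, by Lemmas 7 and 6(2) in the first alternative and by Lemma 9 in the second. Lemma 12 gives

$$\log P_G(V,\varepsilon)\ge c_1d\log(\rho/\varepsilon)-C_1d-C_1a\big(\log(\rho/\varepsilon)+2\log d\big),$$

with $c_1,C_1$ independent of $\theta$. Take $\theta\le c_1/(16C_1)$. Then

$$\log P_G(V,\varepsilon)\ge\tfrac12c_1d\log(\rho/\varepsilon)-C_1d-2C_1a\log d.$$

If $a\le d/\log d$, the last two terms are $O(d)$, and the claim follows from $\rho\ge\rho_0$. Otherwise, the last term is absorbed by replacing $\rho$ with $\rho d^{-1/4}$. For large $d$,

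$$\rho d^{-1/4}\ge d^{-3/4}\ge(\log d)^2/d\ge\rho_0,$$

and the claim follows again. ∎

*Proof of Theorem 3.* First let $d$ be large, and put $M=1/\varepsilon$. We show that

$$\log P_G(V,\varepsilon)\ge c\,\mathcal E(d,M). \tag{8}$$

If $a>\theta d$, this is Lemma 4. Otherwise, fix a large constant $\Lambda$ and assume $M\ge\Lambda$.

If $\rho_0M\ge\Lambda$, Proposition 1 gives $\log P_G(V,\varepsilon)\ge cd\log(1+\rho_0M)$. This implies (8), because $\rho_0M\ge\max\{1,M/d\}$ and $\mathcal E(d,M)\le d+d\log(1+M/d)$.

If $\rho_0M<\Lambda$, then $\rho_0<1$, so $M<\Lambda a^2/d\le\Lambda d$. It follows that $d/M\le\Lambda(a/M)^2$. Hence

$$\mathcal E(d,M)\le CM\log(1+d/M)\le CM\log(1+a/M)\le C\mathcal E(a,M),$$

and Lemma 4 gives (8).

To pass from the ball to the sphere, note that for unit vectors $x,y$ and $s,t\ge0$,

$$\operatorname{dist}_G(sx,ty)^2=(s-t)^2+st\operatorname{dist}_G(x,y)^2.$$

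Split the radii into at most $3/\varepsilon$ intervals of length $\varepsilon/2$, and normalize the points of a packing that fall in the most populated interval. This gives

$$\operatorname{Pack}(G,\varepsilon/2)\ge(\varepsilon/3)\,P_G(V,\varepsilon).$$

For any fixed $j$, we have $\mathcal E(d,M)\ge\frac j2\log M$ once $d\ge j$ and $M\ge j^2$. So the loss of $\log(3M)$ is absorbed by (8) when $d$ and $M$ exceed absolute constants. This proves the theorem for all large $d$.

For the remaining values of $d\ge2$, we use the main theorem of Gorodski et al. (2023): a quotient of a unit sphere of dimension at least two by a group of isometries has diameter zero or at least an absolute constant. The quotient is connected, so $\operatorname{Pack}(G,\varepsilon)\ge c/\varepsilon$. For bounded $d$, we have $\mathcal E(d,1/\varepsilon)\le C\log(1/\varepsilon)$, which completes the proof. ∎
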